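# The most efficient variant of Newton's method for large systems with costly Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many variants of Newton's method replace the derivative by a quadrature rule or a mean of derivative values. We determine the best efficiency that a deterministic method can guarantee in all dimensions, when a Jacobian costs $\theta\ge3$ function values and exact arithmetic is free. Methods may use arbitrary nodes, arbitrary nonlinear means and unlimited memory. The optimum is attained by a one-node rule whose Jacobian is renewed on a balanced schedule. In dimension $N$, no method can guarantee more than $O(N^{-1}\log N)$ above this optimum, even for gradients of strongly convex analytic functions. We deduce the exact dimension-free maximal order for $m$ function values and $n$ Jacobians per step whenever $m\ge3n$. The best ratio $m/n$ is a devil's staircase as a function of $\theta$. For uncountably many $\theta$, no iteration with fixed numbers of function values and Jacobians per step is optimal.

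**Keywords:** Nonlinear systems, Newton's method, Quadrature, Efficiency index, Maximal order, Sturmian words.

## I. Introduction

Consider the problem of finding a simple zero $\alpha$ of
$$F(x)=0,\qquad F:D\subseteq\mathbb R^N\to\mathbb R^N .$$
Newton's method
$$x_{i+1}=x_i-F'(x_i)^{-1}F(x_i)$$
has order two and uses one function value and one Jacobian per step.

Weerakoon and Fernando [2] obtained order three from the trapezoidal rule. Özban [3] used the harmonic mean and the midpoint rule. Jayakumar and Kalyanasundaram [1] combined the harmonic mean with Simpson's rule, compared evaluation counts, and suggested an extension to several variables. Their comparison raises the question of which rule, among all conceivable ones, makes the best use of its evaluations.

Traub [4] and Shamanskii [5] reused each Jacobian for several steps. King [6] and Werner [7] used the old derivative to choose where the new one is evaluated. Brent [8] compared the efficiencies of several classes of methods for systems. Doikov, Chayti and Jaggi [9] studied the reuse of Hessians in optimization.

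As for limitations, Brent, Winograd and Wolfe [10] bounded the order of scalar methods with memory. Colbrook [11] recently proved the Kung–Traub conjecture. Castro Marín [12] proved its analogue for systems, the Cordero–Torregrosa conjecture, which bounds the order by $2^{m+n-1}$ for methods without memory using $m$ values and $n$ Jacobians. This bound treats the two kinds of evaluation alike and does not identify the best method when Jacobians are expensive.

In this paper a Jacobian costs $\theta\ge3$ function values, and all deterministic methods compete. We prove three results.

1. An explicit method has efficiency at least $E(\theta)$, defined in (7), in every dimension. In dimension $N\ge4$, no method can guarantee more than $E(\theta)+\log(80N^2)/(N-3)$.
2. For $m\ge3n$, the highest order attainable in all dimensions with $m$ values and $n$ Jacobians per step, memory being allowed, is the spectral radius of an explicit $2\times2$ integer matrix. For $n=1$ it equals $\frac12\big(m+2+\sqrt{(m+2)^2-8}\big)$.
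3. The optimal ratio of values to Jacobians is continuous in $\theta$ and rests on an interval at every rational number $\ge3$. Where it is irrational, no iteration with fixed $m$ and $n$ is optimal in all dimensions.

Section II gives definitions and Section III recalls known variants. Section IV presents the method and its convergence, and Section V proves its optimality. Sections VI and VII contain examples and a discussion.

## II. Definitions

Vector norms are Euclidean and logarithms are natural. A zero $\alpha$ is *simple* if $F'(\alpha)$ is invertible.

**Definition 2.1:** A *method* is a deterministic rule which, given $x_0$, makes an infinite sequence of evaluations. Each evaluation returns either the *value* $F(z)$ or the *Jacobian* $F'(z)$. The point and the kind of evaluation may depend in any way on $x_0$ and all earlier answers. Requests outside $D$ are counted but not answered. After evaluation $j$, the method names an approximation $\xi_j$.

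**Definition 2.2:** A value costs $1$ and a Jacobian costs $\theta$. If $C_j$ is the cost of the first $j$ evaluations, the *efficiency* of the run is
$$\liminf_{j\to\infty}\frac{\log\log(1/|\xi_j-\alpha|)}{C_j}.$$
The numerator is read as $0$ when $|\xi_j-\alpha|\ge1/e$. This is the logarithm of the usual efficiency index.

**Definition 2.3:** An *iteration of type $(m,n)$* is a method divided into steps, each using $m\ge1$ values and $n\ge1$ Jacobians in any order. Its approximation is the latest iterate $x_i$. It has *order at least $p$* at $\alpha$ if
$$\liminf_{i\to\infty} i^{-1}\log\log(1/|x_i-\alpha|)\ge\log p$$
for all $x_0$ near $\alpha$. Let $p^*(m,n)$ be the supremum of the $p$ for which, in every dimension, some such iteration has order at least $p$ at every simple zero of every analytic $F$.

**Definition 2.4:** Put
$$R=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}2&0\\1&1\end{pmatrix},\qquad A_k=R^{k-1}B=\begin{pmatrix}k+1&k-1\\1&1\end{pmatrix}.$$
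A word $W$ in the letters $R,B$ also denotes the corresponding matrix product, and $\lambda(W)$ is its spectral radius. We call $W$ *balanced* if, in its two-sided periodic repetition, the numbers of $B$'s in any two segments of equal length differ by at most one.

We use three standard facts ([13, Chapter 2], [14, Part I]).

- **(W1)** If $W$ is not balanced, its repetition contains $RPR$ and $BPB$ for some palindrome $P$, possibly empty.
- **(W2)** Up to rotation, there is exactly one balanced word with given numbers of $R$'s and $B$'s.
- **(W3)** Start with the pair $(R,B)$ and repeatedly replace $(U,V)$ by $(U,UV)$ or $(UV,V)$. Every resulting product $UV$ is balanced, and every coprime pair of positive letter counts occurs.

For real $\rho>1$, define the *schedule*
$$k_i=\lfloor(i+1)\rho\rfloor-\lfloor i\rho\rfloor,\qquad i=0,1,2,\dots\tag{1}$$
When $\rho=m/n$, the word $A_{k_{n-1}}\cdots A_{k_0}$ is balanced and has $m$ letters, $n$ of them $B$. Set
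$$p(m,n)=\lambda(A_{k_{n-1}}\cdots A_{k_0}),\qquad \varphi(m/n)=\frac1n\log p(m,n).\tag{2}$$
The function $\varphi$ is well defined because $p(lm,ln)=p(m,n)^l$.

## III. Known Variants of Newton's Method

The quadrature variants come from the identity
$$0=F(x)+\Big[\int_0^1F'(x+t(\alpha-x))\,dt\Big](\alpha-x).\tag{3}$$

**Mean and midpoint methods (AN, HN, MN)** [2, 3]: Let $x^*$ be the Newton point. The integral is replaced by the arithmetic or harmonic mean of $F'(x)$ and $F'(x^*)$, or by the derivative at the midpoint. These scalar methods have type $(1,2)$ and order three.

**Harmonic-Simpson-Newton method (HSN)** [1]: The harmonic mean receives weight $1/3$ and the midpoint derivative weight $2/3$. This scalar method has type $(1,3)$ and order three.

**Traub–Shamanskii method (TS)** [4, 5]: The matrix $F'(x_i)$ is used for $k$ corrections. The type is $(k,1)$ and the order is $k+1$.

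**King–Werner method (KW)** [6, 7]: The midpoint in (3) is predicted using the previous Jacobian. The type is $(1,1)$ and the order is $1+\sqrt2$.

## IV. Endpoint-Newton Method and its analysis of convergence

We evaluate the integrand of (3) only at $t=1$. We predict this point with the previous Jacobian, as in KW, and reuse the new Jacobian, as in TS. With the schedule (1) and $x_0^*=x_0$, the **Endpoint-Newton method (EN)** is
$$\begin{aligned}
&x_i^*=x_i-J_{i-1}^{-1}F(x_i)\quad(i\ge1),\qquad J_i=F'(x_i^*),\\
&w_0=x_i,\qquad w_{l+1}=w_l-J_i^{-1}F(w_l)\quad(0\le l<k_i),\qquad x_{i+1}=w_{k_i}.
\end{aligned}\tag{4}$$
Cycle $i$ uses $k_i$ values and one Jacobian. The formula combines familiar ideas. Our contribution is the schedule and the proof that no other method is better.

We first study $\varphi$. Balanced maximizing products and staircases are known for other pairs of matrices [15–17], and the reversal argument below follows the approach in [16].

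**Lemma 4.1:** Let $m>n\ge1$. Every word $W$ with $m$ letters, $n$ of them $B$, satisfies $\lambda(W)\le p(m,n)$.

**Proof.** These matrices are nonnegative and all have determinant $2^n$. By (W2), it suffices to show that an unbalanced word cannot maximize the trace.

Let $\bar U$ be the reversed word, and put
$$S=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad \kappa(U)=U_{11}-U_{21}-U_{22}.$$
Since $RS$ and $BS$ are symmetric, $\bar US=(US)^T$. Thus $(U-\bar U)S=\kappa(U)\Omega$, and it follows that
$$\kappa(\bar U)=-\kappa(U),\qquad \kappa(PU\bar P)=\det(P)\kappa(U),$$
$$\operatorname{tr}(UV)-\operatorname{tr}(\bar UV)=\kappa(U)\kappa(V).\tag{5}$$
Every word $X$ preserves the cone of vectors $(a,b)$ with $a\ge b\ge0$. Hence $X_{11}+X_{12}\ge X_{22}$, and
$$\kappa(RXB)=2X_{11}+X_{12}-X_{22}>0.$$

Let $W$ be unbalanced and take $P$ from (W1). Occurrences of $RPR$ and $BPB$ cannot overlap. Indeed, both are palindromes, so a nonempty proper suffix of one and the prefix of equal length of the other contain different numbers of $B$'s. A rotation of $W$ therefore has the form $UV$, where $U=PRXBP$ and $V=BYR$. Here $\kappa(U)>0>\kappa(V)$, so $\bar UV$ has larger trace by (5). ∎

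**Lemma 4.2:** The function $\varphi$ extends to a continuous, increasing, strictly concave function on $(1,\infty)$, with a corner at every rational point. For integers $k\ge3$, put $d_k=\sqrt{(k+2)^2-8}$ and $\lambda_k=(k+2+d_k)/2$. Then
$$\varphi(k)=\log\lambda_k,\qquad \varphi'_\pm(k)=\pm\log(1\pm1/d_k).\tag{6}$$

**Proof.** Write $\Phi(m,n)=n\varphi(m/n)$. Words $W,W'$ containing both letters are positive matrices, so
$$\lambda(W^lW'^l)\ge c\,\lambda(W)^l\lambda(W')^l$$
with $c>0$ independent of $l$. Take both words balanced, apply Lemma 4.1 and let $l\to\infty$. This shows that $\Phi$ is superadditive. It is also homogeneous, so $\varphi$ is concave on the rationals and extends continuously. Since $\varphi(k)=\log\lambda(A_k)=\log\lambda_k\to\infty$, it is increasing.

Let $m>n$ be coprime. Choose $W=UV$ from (W3) with $m$ letters, $n$ of them $B$. The words $UW^l$ and $W^lV$ are also balanced, by (W3). Work in a basis in which $W$ is diagonal with first entry $\lambda=\lambda(W)$. Then
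$$\lambda(UW^l)/\lambda^l\to U_{11},\qquad \lambda(W^lV)/\lambda^l\to V_{11}.$$
Thus $\log U_{11}$ and $\log V_{11}$ are the one-sided derivatives of $\Phi$ at $(m,n)$ along two vectors whose sum is $(m,n)$.

If $\varphi$ were differentiable at $m/n$, these derivatives would add up to $\log\lambda$. Then $U_{11}V_{11}=\lambda$, so $U_{12}V_{21}=0$. Since $UV$ is diagonal and invertible, $U$ and $V$ would be triangular of the same kind, and their commutator would be singular. But $\det[R,B]=-1$, and
$$[U,UV]=U[U,V],\qquad [UV,V]=[U,V]V,$$
so every pair in (W3) has an invertible commutator. Hence $m/n$ is a corner. The corners are dense, which gives strict concavity.

Finally, the words $A_{k\pm1}A_k^l$ are balanced, and
$$A_k^l/\lambda_k^l\to Q=(A_k-2\lambda_k^{-1}I)/d_k .$$
Direct calculation gives $\operatorname{tr}(A_{k\pm1}Q)=\lambda_k(1\pm1/d_k)$. This proves (6). ∎

**Theorem 4.3:** Let $\alpha$ be a simple zero, let $F'$ be Lipschitz near $\alpha$, and let $\rho\ge2$. From every sufficiently close $x_0$, method (4) converges with efficiency at least $\varphi(\rho)/(\rho+\theta)$. If $\rho=m/n$, groups of $n$ cycles form an iteration of type $(m,n)$ and order at least $p(m,n)$.

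**Proof.** By (3), there is a constant $\gamma>0$ such that, in a ball about $\alpha$,
$$|w-F'(z)^{-1}F(w)-\alpha|\le\gamma\max(|w-\alpha|,|z-\alpha|)\,|w-\alpha| .$$
Take $x_0$ in this ball with $r=\gamma|x_0-\alpha|<1$. Say that $w$ has exponent $a$ if $\gamma|w-\alpha|\le r^a$.

Suppose that $x_i$ has exponent $a_i$ and $x_i^*$ has exponent $a_i+b_i$, where $0\le b_i\le a_i$. This holds initially with $(a_0,b_0)=(1,0)$. For $l\ge1$, the point $w_l$ then has exponent $2a_i+(l-1)(a_i+b_i)$. The point $x_{i+1}^*$ results from one more correction with $J_i$. We may therefore take
$$(a_{i+1},b_{i+1})^T=A_{k_i}(a_i,b_i)^T,$$
so that $a_i=(A_{k_{i-1}}\cdots A_{k_0})_{11}$.

The first $i$ cycles cost $i(\rho+\theta)+O(1)$. It remains to prove that $i^{-1}\log a_i\to\varphi(\rho)$. For rational $\rho$, this follows from (2) and Perron's theorem.

In any product of matrices $A_k$ with $k\ge2$, the $(1,1)$ entry is the largest. Two such products therefore satisfy
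$$U_{11}V_{11}\le(UV)_{11}\le2U_{11}V_{11}.$$
Let $W_q(\rho,t)$ be the product of the first $q$ matrices for the shifted schedule $\lfloor(i+1)\rho+t\rfloor-\lfloor i\rho+t\rfloor$. The function
$$\psi_q(\rho)=\frac1q\int_0^1\log W_q(\rho,t)_{11}\,dt$$
is continuous in $\rho$.

Cut a long product into pieces of length $q$ and average over the $q$ positions of the cuts. The averages of the integrand along $t=i\rho \bmod 1$ tend to its integral. For irrational $\rho$ this is equidistribution. For $\rho=m/n$ in lowest terms it holds because the integrand is constant on each $[j/n,(j+1)/n)$.

Consequently all limit points of $i^{-1}\log a_i$ lie in $[\psi_q(\rho),\psi_q(\rho)+q^{-1}\log2]$. This interval contains $\varphi(\rho)$ for rational $\rho$, hence for every $\rho\ge2$ by continuity. Let $q\to\infty$. ∎

Now define
$$E(\theta)=\sup_{\rho>1}\frac{\varphi(\rho)}{\rho+\theta}.\tag{7}$$

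**Theorem 4.4:** For $\theta\ge3$, the supremum (7) is attained at a unique point $\rho(\theta)$, and $\rho(3)=3$. The function $\rho(\theta)$ is continuous and nondecreasing, maps $[3,\infty)$ onto $[3,\infty)$, and takes each rational value on an interval of positive length.

**Proof.** A point $\rho$ is a maximizer exactly when the line through $(-\theta,0)$ and $(\rho,\varphi(\rho))$ supports the graph of $\varphi$. Equivalently,
$$\frac{\varphi(\rho)}{\varphi'_-(\rho)}-\rho\le\theta\le\frac{\varphi(\rho)}{\varphi'_+(\rho)}-\rho.\tag{8}$$
For $\rho=3$, formula (6) gives the interval $[2.46\ldots,3.98\ldots]$. Thus $E(3)=\frac16\log\lambda_3$.

For $\theta<\theta'$, the quotient $(\rho+\theta)/(\rho+\theta')$ increases with $\rho$. So maximizers cannot move left as $\theta$ increases, and for $\theta\ge3$ the supremum may be restricted to $\rho\ge3$. It is attained because $\varphi(\rho)=O(\log\rho)$. The maximizer is unique by strict concavity.

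A supporting line at $\rho>3$ has positive slope smaller than $E(3)$, and its height at $3$ is at least $6E(3)$. It therefore corresponds to some $\theta>3$. Hence $\rho(\theta)$ is onto and, being monotone, continuous. At rational points the interval (8) has positive length by Lemma 4.2. ∎

## V. Optimality among all deterministic methods

**Theorem 5.1:** Let $\theta\ge3$ and $N\ge4$. For every method there is an analytic function $f$ on the open unit ball of $\mathbb R^N$ with the following properties. Its Hessian satisfies $\|\nabla^2f-I\|\le1/20$, and $F=\nabla f$ has a unique zero $\alpha$. From every starting point in the ball with rational coordinates, the efficiency of the method on $F$ is at most
$$E(\theta)+\frac{\log(80N^2)}{N-3}.$$

We change $f$ during the run, without changing any answer already given. Moving the solution in unexplored orthogonal directions goes back to Nemirovski and Yudin [18]. For perturbations that preserve evaluations in root-finding, see [10, 11].

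The main point here is an alternative. A new Jacobian can be placed to improve the root or to improve later corrections, but it cannot do both fully. We record this with two exponents. Informally, $a$ measures the accuracy of the root and $b$ the accuracy of the Jacobian at the root.

Consider $L$ evaluations, of which the first and last are values. Start from $(a_1,b_1)=(1,0)$. The pair $(a_{j+1},b_{j+1})$ is obtained by the following rules.

- **(V)** If evaluation $j$ is a value, it is $(a_j+b_j,\,b_j)$.
- **(JJ)** If evaluations $j-1$ and $j$ are Jacobians, it is $(2a_j,\,a_j)$.
- **(VJ)** If evaluation $j-1$ is a value and evaluation $j$ is a Jacobian, put $(a,b)=(a_{j-1},b_{j-1})$ and $c=\max(a,2b)$. It is either
$$(a+b+c,\;c)\qquad\text{or}\qquad(a+c,\;a+b).$$

The integers $a_j$ are nondecreasing, and $a_j\ge b_j$.

**Lemma 5.2:** Let $\theta\ge3$. If the $L$ evaluations cost $C$, then $a_{L+1}\le2e^{E(\theta)C}$ for every choice of the alternatives.

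**Proof.** Give a value the weight $\mu=e^{E(\theta)}$ and a Jacobian the weight $\nu=e^{\theta E(\theta)}$. Weights multiply. Since
$$\frac{\log\lambda_3}{3+\theta}\le E(\theta)\le\frac{\log\lambda_3}{6},\qquad \lambda_3=\frac{5+\sqrt{17}}2,$$
we have
$$\mu\le\lambda_3^{1/6}<\tfrac43,\qquad \nu\ge\lambda_3^{1/2}>\tfrac{17}8,\qquad \mu\nu\ge\lambda_3^{2/3}>\tfrac{11}4.\tag{9}$$
Give the letter $R$ weight $\mu$ and the letter $B$ weight $\mu\nu$. Put $G=RB$, so that $G(a,b)=(3a+b,a+b)$. Inequalities between pairs are componentwise.

Cut the sequence into segments after each value that is not immediately followed by a Jacobian. After a Jacobian the pair satisfies $3a_j\ge4b_j$; for the second alternative of (VJ), use $3c\ge a+4b$. Hence every segment starts from a pair $(a,b)$ with $3a\ge7b$.

We claim that the segment ends at a pair bounded by $tP(a,b)$, where $P\in\{R,G,G^2\}$ and $t$ times the weight of $P$ equals the weight of the segment.

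For a single value, take $P=R$. Any other segment consists of an initial value–Jacobian couple, then some further couples and single Jacobians, and a final value. The initial couple gives $(2a+b,a)$ or $(2a,a+b)$. If the final value follows at once, take $P=G$ and $t=1$.

Otherwise put $\sigma=a+b/3$. Then $b\le3\sigma/8$ and $\sigma(3,1)\le G(a,b)$. Both outcomes of the initial couple lie in $\sigma\mathcal S$, where
$$\mathcal S=\{(a',b')\ge0:\ a'+b'\le3,\ a'\le\tfrac{17}8,\ b'\le\tfrac54\}.$$
On $\mathcal S$, the three possible operations have these bounds:

- rule (JJ) gives at most $\frac{17}8(2,1)$;
- the first alternative of (VJ) gives at most $\frac{11}4(2,1)$;
- the second alternative gives at most $(\frac{17}4,3)$.

By (9), each operation divided by its weight maps $\mathcal S$ into $\mathcal S$.

Let $\omega$ be the total weight of the intermediate operations. If the last one is of the first two kinds, the segment ends at a pair bounded by
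$$\omega\sigma(3,1)\le\omega G(a,b).$$
If it is of the third kind, the bound is
$$\frac{\omega\sigma}{\mu\nu}\Big(\frac{29}4,3\Big)\le\frac{\omega\sigma}{\mu^2\nu}(10,4)\le\frac{\omega}{\mu^2\nu}G^2(a,b).$$
The segment has weight $\omega\mu^2\nu$, so the claim follows.

Combining the segments gives $a_{L+1}\le tW_{11}$ for a product $W$ of $R$'s and $G$'s, where $t$ times the weight of $W$ is $e^{E(\theta)C}$. By Lemma 4.1 and (7), $\lambda(W)$ is at most the weight of $W$. This also holds when $W$ is a power of $R$. Finally, $W_{11}\le\operatorname{tr}W\le2\lambda(W)$. ∎

For a real polynomial $g$, let $\|g\|$ be its supremum on the complex ball of radius $2$. This norm is submultiplicative. By Cauchy's estimates, on the real unit ball $g$ is $\|g\|$-Lipschitz and its Hessian has norm at most $2\|g\|$.

We use functions $f=\frac12|x|^2+\psi$ with $\|\psi\|\le1/40$. Then $F=\nabla f$ satisfies $\|F'-I\|\le1/20$. By the contraction principle, $F$ has a unique zero $\alpha$ in the unit ball, and $|\alpha|\le1/40$.

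For a finite list $Z$ of points in the unit ball, put
$$\Pi_Z(x)=\prod_{z\in Z}\Big(\frac19\sum_{l=1}^N(x_l-z_l)^2\Big)^2 .$$
This polynomial has norm at most $1$ and vanishes to fourth order on $Z$.

**Lemma 5.3:** Let $Z$ list the points evaluated so far, and suppose that $\Pi_Z(\alpha)\ge2\eta$, where $0<\eta\le10^{-3}$. Suppose also that $\psi$ is a polynomial with $\|\psi\|+3N\eta\le1/40$. Let a method make $L=N-1$ further evaluations in the unit ball, the first and last being values.

Then $\psi$ can be changed by a polynomial of norm at most $3N\eta$, preserving the earlier answers, so that the following hold.

- The zero moves by at most $3\eta^5$, to a point $\alpha'$.
- The enlarged list $Z'$ for the modified function satisfies
$$\Pi_{Z'}(\alpha')\ge2\eta^{20N^2a_L},$$
where $(a_j,b_j)$ follows the rules above for these $L$ evaluations.

**Proof.** Write $\Pi=\Pi_Z$ and $\varepsilon_j=\eta^{4j}$. Call the new points $z_1,\dots,z_L$ *value nodes* or *Jacobian nodes*, according to the evaluation made. The letter $\alpha$ always denotes the current zero.

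Before evaluation $j$ we shall have polynomials $g_j,H_j$ of norm at most $1$ with two properties.

(i) The polynomial $g_j$ is a multiple of $\Pi$. It vanishes at the previous value nodes, and its gradient vanishes at the previous Jacobian nodes. Moreover, $|g_j(\alpha)|\ge\varepsilon_j^{a_j}$.

(ii) The polynomial $H_j$ vanishes at the previous Jacobian nodes, and $|H_j(\alpha)|\ge\varepsilon_j^{b_j}$ from now until the end of the $L$ evaluations. If $b_j=0$, then $H_j=1$.

Initially take $g_1=\Pi$ and $H_1=1$.

*Moving the zero.* The point $z_j$ is determined by answers already given. Since $j<N$, there is a unit vector $v$ orthogonal to $z_1-\alpha,\dots,z_j-\alpha$. Put
$$\ell_j(x)=\langle v,x-\alpha\rangle,\qquad \tau_j=\eta\,\varepsilon_j^{a_j}.$$
Before answering at $z_j$, subtract $\tau_j\ell_jg_j/g_j(\alpha)$ from $\psi$. This change has norm at most $3\eta$.

At the previous nodes $\ell_j$ vanishes, so there
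$$\nabla(\ell_jg_j)=g_jv,\qquad \nabla^2(\ell_jg_j)=v\nabla g_j^T+\nabla g_j\,v^T .$$
By (i), all previous answers are preserved, including those on $Z$.

The new $F$ equals $-\tau_jv$ at the old zero. Thus the displacement $d$ of the zero satisfies $|d-\tau_jv|\le|d|/20$. It follows that $|d|\le2\tau_j$ and $\langle v,d\rangle\ge\tau_j/2$.

Since $\tau_{j+1}\le\eta^4\tau_j$, the moves numbered $j,\dots,L$ total at most $3\tau_j$. In particular, the whole displacement is at most $3\eta^5$, and $\Pi(\alpha)\ge\eta$ throughout. Also, $\ell_j(\alpha)\ge\tau_j/3$ after move $j$ and after every later move.

The polynomial $u_j=\Pi\ell_j/3$ has norm at most $1$ and vanishes at $z_1,\dots,z_j$. After move $j$ and all later moves, it satisfies
$$u_j(\alpha)\ge\eta^2\varepsilon_j^{a_j}/9\ge100\,\varepsilon_{j+1}^{a_j}.\tag{10}$$

*Rules (V) and (JJ).* For (V), take $g_{j+1}=u_jH_j$ and $H_{j+1}=H_j$. For (JJ), take $g_{j+1}=u_j^2$ and $H_{j+1}=u_j$. Properties (i) and (ii) follow from (10) and the product rule.

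*Rule (VJ).* Let $a,b,c$ be as in that rule. Write $z=z_j$, $u=u_{j-1}$, $H=H_j$ and $\varepsilon=\varepsilon_{j+1}$. By (ii) and (10),
$$u(\alpha)\ge100\varepsilon^a,\qquad M:=\min\big(u(\alpha),H(\alpha)^2\big)\ge100\varepsilon^c .$$
Put $h=H(z)/H(\alpha)$ and $t=u(z)/u(\alpha)$. There are three cases.

*Case 1: $|h-1|\ge1/10$.* Take
$$H_{j+1}=\tfrac12H\,(H-H(z)).$$
Then $|H_{j+1}(\alpha)|\ge M/20$.

*Case 2: $|h-1|<1/10$ and $|t-1|\ge1/5$.* With $q=u(z)/H(z)$, take
$$H_{j+1}=\frac{u-qH}{1+|q|}.$$
Here $|h-t|\ge(|h|+|t|)/23$, so
$$|H_{j+1}(\alpha)|=\frac{u(\alpha)\,|h-t|}{|h|+|t|\,u(\alpha)/|H(\alpha)|}\ge\frac{\min(u(\alpha),|H(\alpha)|)}{23}\ge\frac M{23}.$$

In both cases $H_{j+1}$ has norm at most $1$ and vanishes at all Jacobian nodes, including $z$. Its modulus at $\alpha$ is at least $4\varepsilon^c$. Take $g_{j+1}=u_jH_{j+1}$ and the pair $(a+b+c,c)$. The remaining moves total at most $3\tau_{j+1}\le\varepsilon^c$, so (i) and (ii) hold.

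*Case 3: $|h-1|<1/10$ and $|t-1|<1/5$.* Put
$$\chi=1-\Big(1-\frac H{H(z)}\Big)^2,\qquad g=u\,\big(u-2u(z)\chi\big).$$
The factor $u$ is a multiple of $\Pi$ and vanishes at all value nodes. Both factors of $g$ vanish at the earlier Jacobian nodes. At $z$ we have $\chi=1$ and $\nabla\chi=0$, so $\nabla g(z)=0$.

Since $\chi(\alpha)\ge80/81$ and $\|\chi\|\le3/H(z)^2$,
$$|g(\alpha)|=u(\alpha)^2\,|1-2t\chi(\alpha)|\ge\tfrac12u(\alpha)^2,\qquad \|g\|\le1+\frac{9u(\alpha)}{H(\alpha)^2}.$$
Thus $g_{j+1}=g/\|g\|$ satisfies
$$|g_{j+1}(\alpha)|\ge u(\alpha)M/20\ge\varepsilon^{a+c}.$$
Take $H_{j+1}=u_j$ and the pair $(a+c,a+b)$. This completes the induction.

Finally, $u_L$ is $1$-Lipschitz and vanishes at every new node. By (10), each new node is at distance at least $\delta=\eta^{4Na_L}$ from $\alpha'$. Therefore
$$\Pi_{Z'}(\alpha')\ge\eta\,(\delta^4/81)^{N-1}\ge2\eta^{20N^2a_L}.\qquad∎$$

**Proof of Theorem 5.1.** List the rational points of the open unit ball so that each occurs infinitely often. We form one long run. At stage $l$, start the given method afresh from the $l$th point, let it make $l!$ evaluations, and then evaluate $F$ at its approximation. Replace any request outside the ball by one of the same kind at the origin, and withhold the answer.

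Divide this run into windows of $N-3$ evaluations. Add a value at the origin at both ends of each window. Begin with $\psi=0$, an empty list $Z$ and $\eta_1=1/(1000N)$. Apply Lemma 5.3 to successive windows, setting
$$\eta_{r+1}=\eta_r^{20N^2a_L}$$
after window $r$.

The changes have total norm at most $3N\sum_r\eta_r<1/40$. They converge uniformly on the complex ball, so the limit $f$ is analytic and gives exactly the recorded answers. After window $r$, the zero moves by less than $\eta_{r+1}$ in total. Hence the final zero $\alpha$ satisfies $\Pi_Z(\alpha)\ge\eta_{r+1}$ for the list $Z$ of the first $r$ windows. Every point of that list is therefore at distance at least $\eta_{r+1}$ from $\alpha$.

Let $K_r$ be the cost of window $r$ without the two added values. By Lemma 5.2 and (9), its exponent $a_L$ is at most $4e^{E(\theta)K_r}$. Since $K_r\ge N-3$,
$$\log\log\frac1{\eta_{r+1}}-\log\log\frac1{\eta_r}\le E(\theta)K_r+\log(80N^2)\le\Big(E(\theta)+\frac{\log(80N^2)}{N-3}\Big)K_r .$$
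Sum these inequalities up to the window in which stage $l$ ends. All earlier stages together cost $o(l!)$, whereas stage $l$ costs at least $l!$. If the approximation of stage $l$ lies in the ball, it has been evaluated, so the distance bound applies to it. Otherwise its error exceeds $1/2$.

Each rational starting point occurs infinitely often. The claimed bound on the lower limit in Definition 2.2 follows. ∎

Theorems 4.3, 4.4 and 5.1 show that, for $\theta\ge3$, the best efficiency that can be guaranteed in all dimensions is exactly $E(\theta)$. They also determine the maximal order.

**Theorem 5.4:**

(a) If $m\ge3n$, then $p^*(m,n)=p(m,n)$, and method (4) attains this order.

(b) Let $\theta>3$ and $m,n\ge1$. Then
$$\frac{\log p^*(m,n)}{m+\theta n}\le E(\theta),$$
with equality if and only if $m/n=\rho(\theta)$. In particular, for uncountably many $\theta$ the inequality is strict for every $(m,n)$.

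**Proof.** An iteration of type $(m,n)$ and order at least $p$ has efficiency at least $\log p/(m+\theta n)$. Rational starting points occur in every neighbourhood of the zero. Letting $N\to\infty$ in Theorem 5.1 therefore gives
$$\log p^*(m,n)\le E(\theta')(m+\theta'n)\qquad\text{for every }\theta'\ge3.\tag{11}$$

If $m\ge3n$, Theorem 4.4 provides $\theta'\ge3$ with $\rho(\theta')=m/n$. The right side of (11) is then $\log p(m,n)$. Together with Theorem 4.3, this proves (a). Uniqueness of the maximizer in (7) gives (b) for these $m,n$.

If $m<3n$, compare the lines $E(3)(\rho+3)$ and $E(\theta)(\rho+\theta)$. At $\rho=3$, the first equals $\varphi(3)$ and is no higher than the second. Its slope is strictly larger, so it is strictly lower at $m/n$. Now (11) with $\theta'=3$ gives strict inequality in (b).

Finally, $\rho(\theta)$ takes every irrational value greater than $3$. ∎

## VI. Numerical Examples

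The entries below are rounded values of the proved formulas. They are not results of floating-point runs.

Table 1 compares the maximal order with the order obtained by composing TS steps with the same evaluations. Its last column gives the costs $\theta\ge3$ for which the schedule is optimal, calculated from (8) and the proof of Lemma 4.2.

**Table 1**

| $(m,n)$ | Schedule | TS order | $p^*(m,n)$ | Optimal for $\theta$ in |
|---|---|---|---|---|
| $(3,1)$ | $3,3,\dots$ | 4 | $(5+\sqrt{17})/2\approx4.562$ | $[3,\ 3.99]$ |
| $(7,2)$ | $3,4,3,4,\dots$ | 20 | $13+\sqrt{165}\approx25.845$ | $[4.02,\ 4.24]$ |
| $(4,1)$ | $4,4,\dots$ | 5 | $3+\sqrt7\approx5.646$ | $[4.26,\ 6.00]$ |
| $(5,1)$ | $5,5,\dots$ | 6 | $(7+\sqrt{41})/2\approx6.702$ | $[6.20,\ 8.11]$ |
| $(6,1)$ | $6,6,\dots$ | 7 | $4+\sqrt{14}\approx7.742$ | $[8.27,\ 10.32]$ |

Each gap between these intervals contains infinitely many further steps of the staircase. At $\theta=4$, for instance, no constant schedule is optimal.

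Table 2 compares efficiencies. The scalar mean methods are credited with order three, and TS uses its best $k$.

**Table 2**

| $\theta$ | Newton | AN, HN, MN | HSN | KW | TS | EN |
|---|---|---|---|---|---|---|
| 3 | 0.173 | 0.157 | 0.110 | 0.220 | 0.231 | 0.253 |
| 5 | 0.116 | 0.100 | 0.069 | 0.147 | 0.179 | 0.192 |
| 10 | 0.063 | 0.052 | 0.035 | 0.080 | 0.122 | 0.128 |

## VII. Discussion

When a Jacobian costs at least three function values, no quadrature rule, mean or use of memory gives a better dimension-free efficiency than (4). The hard systems are gradients of strongly convex functions, so the same conclusion holds for local minimization with gradients and Hessians. Method (4) needs one factorization per Jacobian and only one more linear solve per cycle than TS.

The results concern deterministic methods, exact arithmetic and asymptotic local convergence. In a fixed dimension they determine the optimal efficiency only to within the additive term in Theorem 5.1. Some such term is necessary, because derivative-free methods have positive efficiency in each fixed dimension [8], while $E(\theta)\to0$ as $\theta\to\infty$. We have not determined the optimal efficiency for $\theta<3$, or the exact value of $p^*(m,n)$ for $m<3n$.
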